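# A local criterion for the Lagrange multiplier rule along singular trajectories through generic points

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In this paper we ask when a stationary trajectory of a control problem with fixed end points must have a Lagrange multiplier in normal form. We treat smooth affine systems satisfying the strong accessibility rank condition, including bracket generating distributions. Each system has an exceptional null set of states, which may be taken empty for invariant systems on Lie groups. Along a smooth trajectory with no arc in this set, a finite algebraic procedure decides between two alternatives at an open dense set of times. Either the rule holds on short arcs for every cost, or all variations of short arcs obey a hidden linear constraint and the rule fails for some cost. For analytic systems this gives a necessary and sufficient condition for the rule to hold on all subarcs, valid for every analytic trajectory-input from almost every initial state. Nothing is assumed about the corank or the second variation.

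KEY WORDS & PHRASES: *Lagrange multiplier rule, Formal stationarity, Singular trajectories, Nilpotent approximation*

## 1. INTRODUCTION

In this paper we study the range of validity of the multiplier rule for variational problems with differential restrictions. An admissible curve is *stationary* if the first variation of the cost vanishes for all admissible variations with fixed end points. It is *formally stationary* if this remains true for variations which are admissible to first order only. Following a suggestion of Takens, BUS [1982, Theorem 3.8] proved that formal stationarity is equivalent to the existence of multipliers. The same formalism underlies GRIFFITHS [1983]. The method therefore finds all stationary curves exactly when the two notions agree. Bus left this question open for general distributions. He asserted agreement for analytic affine systems (his Proposition 5.3) and conjectured it for smooth ones.

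The notions do agree on regular curves (HSU [1992]). On singular curves they can differ, even for polynomial systems. This is known from the rigid curves of BRYANT & HSU [1993] and the abnormal minimizers of MONTGOMERY [1994]. Singular curves have mainly been studied through the Hessians of the end point mapping; see AGRACHEV & SARYCHEV [1996], ZELENKO [1999] and ARUTYUNOV [2000]. Conditions of third order are given by BOAROTTO, MONTI & PALMURELLA [2019], and conditions of all orders in corank one by BOAROTTO, MONTI & SOCIONOVO [2022]. A gap remains between the necessary and the sufficient conditions. In particular, the index conditions give no information once some multiplier has zero Hessian.

We close this gap for the multiplier rule, locally in time and off a null set of states. The main results are Theorem 5.2 and Corollary 5.3. The system must satisfy the strong accessibility rank condition, but it need not be generic. The null set depends on the system only, so the trajectories may be arbitrarily degenerate. We know of no earlier condition which is both necessary and sufficient in arbitrary corank.

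The proof has two parts. In Section 3 we show that, off the null set and at a dense set of times, the nilpotent approximation along the trajectory is feedback equivalent to an invariant system on a graded group. In Section 4 we prove an alternative for such systems. Either they are approximately controllable in arbitrarily short time, or their short loops are confined to a moving proper subgroup. In Section 5 this becomes an alternative for the multiplier rule. Examples show that the null set cannot be omitted and that the signs of the Hessians do not decide the question.

Several tools are borrowed. Graded approximation along a trajectory goes back to BIANCHINI & STEFANI [1990]. We use the privileged coordinates of BELLAÏCHE [1996], where one also finds the group structure of the tangent space at a regular point of a distribution. The enlargement in Section 4 is in the spirit of JURDJEVIC & KUPKA [1985]. It is a time-dependent form of the convex hull construction of AGRACHEV [2023], who also uses an acute cone to obtain a converse for the universal system. Related sufficient conditions for controllability are given by BEAUCHARD & POZZOLI [2026]. What is new here is the group structure along singular trajectories, the completeness of the procedure in that setting, and the resulting criterion.

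All data are real and $C^\infty$ unless we say otherwise. An *interval* is compact and has nonempty interior. The pull-back of a vector field $X$ by a diffeomorphism $\Phi$ is written $\Phi^*X$.

## 2. STATIONARITY AND FORMAL STATIONARITY

Let $Q$ be a manifold of dimension $n$ and let $\Sigma$ be the system

$$(2.1)\qquad \dot q=f_0(q)+\sum_{i=1}^m u_if_i(q),\qquad u\in\mathbb R^m .$$

We assume throughout the *rank condition*: the Lie algebra generated by the fields $\mathrm{ad}^j_{f_0}f_i$ $(j\ge0,\ i\ge1)$ spans every tangent space. For $f_0=0$ this says that the $f_i$ are bracket generating. We fix a *trajectory-input* $\zeta=(\psi,\nu)$, that is, a smooth solution $q=\psi(t)$, $u=\nu(t)$ of (2.1) on an interval $I$.

**DEFINITION 2.1.** Let $J=[a,b]\subset I$. A *variation* of $\zeta$ on $J$ is a family of trajectory-inputs $(\psi_\varepsilon,\nu_\varepsilon)$, smooth in $(\varepsilon,t)$ and equal to $\zeta$ for $\varepsilon=0$, with $\psi_\varepsilon(a)$ and $\psi_\varepsilon(b)$ fixed. A *formal variation* is a smooth solution $(V,v)$ of the linearization of (2.1) along $\zeta$ with $V(a)=V(b)=0$.

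The derivative of a variation at $\varepsilon=0$ is a formal variation. We identify a formal variation with its input $v$. For a cost $L(t,q,u)$ of class $C^1$ put

$$\mathcal J=\int_JL\,dt,\qquad \delta\mathcal J(v)=\int_J(L_qV+L_uv)\,dt .$$

**DEFINITION 2.2.** $\zeta$ is *stationary* on $J$ if $\delta\mathcal J$ vanishes on the derivatives of all variations. It is *formally stationary* if $\delta\mathcal J$ vanishes on all formal variations. The *multiplier rule holds on $J$* if stationarity implies formal stationarity for every smooth $L$.

Fix $t_0\in I$ and put $x_0=\psi(t_0)$. Let $\Phi_t$ be the flow of $f_0+\sum\nu_i(t)f_i$ from time $t_0$. The substitution $q=\Phi_t(x)$, $u=\nu+v$ turns $\psi$ into the constant curve $x_0$ and (2.1) into

$$(2.2)\qquad \dot x=\sum_iv_ig_i(t,x),\qquad g_i(t)=\Phi_t^*f_i .$$

The formal variations are the inputs with

$$(2.3)\qquad \Lambda v:=\int_J\sum_iv_i(t)g_i(t,x_0)\,dt=0 .$$

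Both $\Lambda$ and $\delta\mathcal J$ are integrals of $v$ against continuous functions. So formal stationarity means that $\delta\mathcal J=\mu\circ\Lambda$ for a covector $\mu$, and it suffices to test it on inputs in $C_c^\infty(a,b)$. Equivalently, there is a multiplier $p(t)$ with

$$\dot p=-H_q,\qquad H_u=0,\qquad H=\Big\langle p,f_0+\sum u_if_i\Big\rangle-L .$$

A trajectory is *regular* on $J$ if its linearization is controllable on $J$, and *singular* otherwise. A covector annihilating the image of the differential of the end point mapping defines a *Hessian*. This is its composition with the second differential, restricted to the formal variations.

**EXAMPLE 2.3.** The zero trajectory of $\dot q_1=u$, $\dot q_2=q_1^2$ has only the trivial variation. For $L=q_1$ it is stationary but not formally stationary. This familiar example shows that analyticity does not imply the rule.

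## 3. THE APPROXIMATING SYSTEM

Write $g_i^{(j)}=\partial_t^jg_i$.

**DEFINITION 3.1.** Let $F^k(t)\subset T_{x_0}Q$ be spanned by the values of the brackets of length at most $k$ of the fields $g_i^{(j)}(t)$, $j\ge0$. An interval is *uniform* if each $\dim F^k(t)$ is constant on it.

By induction, $\Phi_{t*}g_i^{(j)}$ differs from $\mathrm{ad}^j_{f_0}f_i$ by an element of the Lie algebra generated by the $\mathrm{ad}^{l}_{f_0}f_{i'}$ with $l<j$. So the rank condition gives $F^s(t)=T_{x_0}Q$ for some $s$. As the dimensions are lower semicontinuous, every interval contains a uniform one. If $\Sigma$ and $\zeta$ are analytic, then $I$ itself is uniform. Indeed, by the identity theorem $F^k(t)$ is then spanned by the brackets of length at most $k$ of all $g_i(\tau)$, $\tau\in I$.

On a uniform interval take $s$ minimal. Write $\mathbb R^n=E_1\oplus\dots\oplus E_s$ with $\dim E_k=\dim F^k-\dim F^{k-1}$, where $F^0=0$. A coordinate $x_l$ on $E_k$ has *weight* $w_l=k$. The *degree* of $x^\beta\partial/\partial x_l$ is $\sum_jw_j\beta_j-w_l$. The dilation $\delta_\varepsilon$ multiplies $E_k$ by $\varepsilon^k$, and we put $\|x\|=\max_k|\mathrm{pr}_kx|^{1/k}$.

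We use the following theorem (BELLAÏCHE [1996]; see also JEAN [2012]). Let finitely many vector fields be bracket generating at $x_0$, and define weights by their brackets as above. Then there are coordinates centred at $x_0$, called *privileged*, with the following property for every $k$. A function $\varphi$ satisfies $X_1\cdots X_l\varphi(x_0)=0$ for all words of length $0\le l\le k$ in these fields if and only if its Taylor series has no monomial of weight at most $k$.

**LEMMA 3.2.** *Let $J$ be uniform and choose coordinates privileged for the $g_i^{(j)}$ at one time of $J$. Then for all $t\in J$ the Taylor series of $g_i(t)$ has only terms of degree at least $-1$. If $\hat g_i(t)$ is its part of degree $-1$, then the $\hat g_i^{(j)}(t)$ are bracket generating at $0$ and their values at $0$ span $E_1$.*

**PROOF.** For $k\le s$ let $U^k(t)$ be the span of the functionals $\varphi\mapsto X_1\cdots X_l\varphi(x_0)$, where $l\le k$ and the $X$'s are among the $g_i^{(j)}(t)$. At each time finitely many of these fields suffice to span all $U^k(t)$ and $F^k(t)$. We apply the quoted theorem to such a finite set. It shows that $\dim U^k(t)$ is the number of monomials of weight at most $k$, which is constant.

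The $t$-derivatives of the spanning functionals lie in $U^k(t)$. So $U^k(t)$ does not depend on $t$, and neither does $F^k(t)$, for the same reason. Now $x_l$ is annihilated by $U^{w_l-1}$, hence $g_i(t)x_l$ is annihilated by $U^{w_l-2}$. This is the first assertion.

It follows that $F^k\subset E_1\oplus\dots\oplus E_k$, with equality by dimension. Finally, the $E_k$-component at $0$ of a bracket of length $k$ is unchanged when each $g_i$ is replaced by $\hat g_i$. □

The *approximating system* is

$$(3.1)\qquad \dot y=\sum_iv_i\hat g_i(t,y).$$

It is triangular, so its solutions exist for all integrable inputs. If $x$ solves (2.2) with input $\varepsilon v$, then $y=\delta_\varepsilon^{-1}x$ solves

$$(3.2)\qquad \dot y=\sum_iv_ig_i^\varepsilon(t,y),\qquad g_i^\varepsilon=\varepsilon\,\delta_\varepsilon^*g_i .$$

By Lemma 3.2 and Taylor's formula, $g_i^\varepsilon$ extends smoothly to $\varepsilon=0$, with $g_i^0=\hat g_i$. A *loop* on $[a,b]$ is an input in $C_c^\infty(a,b)$ which steers (3.1) from $0$ to $0$. It is *regular* if its trajectory is regular for (3.1).

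**PROPOSITION 3.3.** *Let $J=[a,b]$ be uniform and let two disjoint subintervals carry regular loops. Then every formal variation in $C_c^\infty(a,b)$ is a finite linear combination of derivatives of variations. Moreover, $\zeta$ has a variation on $J$ whose members are regular for $\varepsilon\ne0$.*

**PROOF.** Let $P^\varepsilon$ be the end point mapping of (3.2) on $J$, with initial point $0$. Let $v$ be a regular loop on $J$, and let $v'\in C_c^\infty$ satisfy $dP^0(v)v'=0$. Choose a subspace $\mathcal U\subset C_c^\infty$ which $dP^0(v)$ maps isomorphically onto $\mathbb R^n$. The implicit function theorem gives a smooth $c(\varepsilon,\sigma)\in\mathcal U$ with

$$P^\varepsilon\big(v+\sigma v'+c(\varepsilon,\sigma)\big)=0,\qquad c(0,0)=\partial_\sigma c(0,0)=0 .$$

For small fixed $\sigma$ the inputs $\nu+\varepsilon(v+\sigma v'+c(\varepsilon,\sigma))$ define a variation, whose members are regular for small $\varepsilon\neq0$. Its derivative is $v+\sigma v'+c(0,\sigma)$. These derivatives span a space of finite dimension, and differentiation in $\sigma$ shows that this space contains $v'$.

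Let the given loops lie on $[a_1,b_1]$ and $[a_2,b_2]$, with $b_1<a_2$, and extend them by zero. A formal variation supported in $(b_1,b)$ lies in the kernel of $dP^0$ at the first loop. One supported in $(a,a_2)$ lies in the kernel at the second. By Lemma 3.2, $\Lambda$ maps $C_c^\infty(b_1,a_2)$ onto $E_1$. So every formal variation in $C_c^\infty(a,b)$ is a sum of two of these types. □

**DEFINITION 3.4.** A uniform interval is *homogeneous* if, in some coordinates as in Lemma 3.2, there are smooth time-dependent fields $S_\alpha(t)$ of degree $-1$ and smooth functions $c_{\alpha i}(t)$ such that

$$(3.3)\qquad \dot S_\alpha=\sum_ic_{\alpha i}\,\hat g_i,\qquad [S_\alpha,\hat g_i]=0,$$

and such that the values $S_\alpha(t)(0)$ form a basis of $E_1$ for each $t$.

Thus the $S_\alpha$ are infinitesimal symmetries of (3.1). The next proposition is the only place where genericity enters. Its proof is given in Appendix A.

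**PROPOSITION 3.5.** *There is a set $N\subset Q$, a countable union of compact null sets depending only on $\Sigma$, with the following property. Every subinterval of $I$ contains a homogeneous interval in each of these cases:*

(a) *$\psi^{-1}(N)$ contains no interval;*

(b) *$\Sigma$ and $\zeta$ are analytic and $\psi(I)\not\subset N$;*

(c) *$Q$ is a Lie group and $f_0,\dots,f_m$ are left invariant.*

**PROPOSITION 3.6.** *On a homogeneous interval $J$ there are a feedback $v=\kappa(t,y)+\tilde v$, with $\kappa$ linear in $\mathrm{pr}_1y$, and diffeomorphisms $y=\Theta_t(z)$ commuting with the dilations, which transform (3.1) into*

$$(3.4)\qquad z^{-1}\dot z=\sum_i\tilde v_iA_i(t),\qquad z\in G .$$

*Here $G$ is $\mathbb R^n$ with a group law for which $0$ is the identity $e$ and the dilations are automorphisms. Its Lie algebra $\mathfrak g=\mathfrak g_1\oplus\dots\oplus\mathfrak g_s$, with $\mathfrak g_k\cong E_k$, is generated by $\mathfrak g_1$. As $t$ ranges over any subinterval, the $A_i(t)$ span $\mathfrak g_1$.*

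**PROOF.** The $E_1$-components of the $S_\alpha$ are constant in $y$. So we can define $\kappa$ by $S_\alpha\kappa_i=c_{\alpha i}$. The field $Z=\sum\kappa_i\hat g_i$ has degree $0$. It is linear on $E_1$ and triangular in the other coordinates, so its flow $\Theta_t$ is global and commutes with the dilations. With $A_i=\Theta_t^*\hat g_i$ the system becomes $\dot z=\sum\tilde v_iA_i(t,z)$. By (3.3),

$$\dot S_\alpha+[Z,S_\alpha]=\sum_i(c_{\alpha i}-S_\alpha\kappa_i)\hat g_i=0 .$$

Hence the fields $\Theta_t^*S_\alpha$ do not depend on $t$. They commute with the Lie algebra $\mathfrak g$ generated by all $A_i(t)$. This algebra is graded by degree and has finite dimension.

Let $\mathfrak g'$ be generated by the $A_i(t)$ with $t$ in a subinterval $J'$. Consider the module over $C^\infty(J'\times\mathbb R^n)$ generated by the fields $\Theta_{t*}Y$, $Y\in\mathfrak g'$. It is closed under brackets and contains the $\hat g_i$, hence $Z$. It is invariant under $\partial_t+\mathrm{ad}_Z$, which annihilates its generators. So it is invariant under $\partial_t$ and contains all brackets of the $\hat g_i^{(j)}$. By Lemma 3.2, evaluation at $0$ maps $\mathfrak g'$ onto $\mathbb R^n$.

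Next we show that $\mathfrak k=\{Y\in\mathfrak g\mid Y(0)=0\}$ is zero. For $A\in\mathfrak g_1$ choose a linear combination $S$ of the $\Theta_t^*S_\alpha$ with $S(0)=A(0)$. For $Y\in\mathfrak k$ we get

$$[A,Y](0)=[S,Y](0)=0 .$$

So $\mathfrak k$ is an ideal. Suppose $\mathfrak k\neq0$ and take $Y\in\mathfrak k$ with least order of vanishing at $0$. As $\mathfrak g(0)=\mathbb R^n$, some $[X,Y]$ with $X\in\mathfrak g$ has lower order, a contradiction.

Thus evaluation is an isomorphism $\mathfrak g\to\mathbb R^n$, and $\mathfrak g'=\mathfrak g$. The fields in $\mathfrak g$ are complete and define a right action of the simply connected group $G$. In exponential coordinates the orbit mapping of $0$ is the identity plus triangular terms. So it is a diffeomorphism, and it carries the left invariant fields to the fields of $\mathfrak g$. □

This transformation takes loops to loops. It preserves regularity, since feedback does not affect controllability of the linearization.

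## 4. THE PROBLEM ON A GRADED GROUP

We now consider (3.4). A *family* is a smooth subbundle $\mathfrak h(t)\subset\mathfrak g$ over an interval whose fibres are graded subalgebras. For a section $Y$ of $\mathfrak h$ and $\gamma=\exp Y$ we have

$$(4.1)\qquad \gamma^{-1}\dot\gamma=\dot Y-\tfrac1{2!}[Y,\dot Y]+\tfrac1{3!}[Y,[Y,\dot Y]]-\dots$$

This need not lie in $\mathfrak h(t)$, because $\mathfrak h(t)$ moves.

**DEFINITION 4.1.** Let $\Omega(t)$ be the set of values at $t$ of (4.1), for all smooth sections $Y$ of $\mathfrak h$. Let $\mathfrak l(t)$ be the largest linear subspace contained in the closed convex hull of $\Omega(t)$. The *enlargement* $\mathfrak h^+(t)$ is the subalgebra generated by $\mathfrak l(t)$.

The set $\Omega(t)$ contains $\mathfrak h(t)$ and is invariant under dilations. So $\mathfrak l(t)$ and $\mathfrak h^+(t)$ are graded and contain $\mathfrak h(t)$. Our procedure is

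$$(4.2)\qquad \mathfrak h^0(t)=\mathrm{Lie}\{A_1(t),\dots,A_m(t)\},\qquad \mathfrak h^{k+1}=(\mathfrak h^k)^+ .$$

**LEMMA 4.2.** *Every interval contains an interval on which all $\mathfrak h^k$, and the spaces $\mathfrak l$ belonging to them, are smooth subbundles. There $(\mathfrak h^n)^+=\mathfrak h^n$.*

**PROOF.** The space $\mathfrak h^0$ has constant dimension on a subinterval. Let $\mathfrak h$ be a family of rank $d$. Expanding $Y$ in a frame, we see that $\Omega(t)$ is the image of a polynomial mapping $\mathbb R^{2d}\to\mathfrak g$ whose coefficients are smooth in $t$.

By the Tarski–Seidenberg theorem, the orthogonal projections on $\mathfrak l(t)$ and $\mathfrak h^+(t)$ are semialgebraic functions of these coefficients. A semialgebraic function is smooth on each member of a finite partition of its domain into submanifolds (BOCHNAK, COSTE & ROY [1998]). The inverse images of these submanifolds are finitely many locally closed sets covering the interval. So one of them contains a subinterval, on which $\mathfrak l$ and $\mathfrak h^+$ are smooth.

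The rank of $\mathfrak h^k$ increases until the sequence becomes constant, which takes at most $n$ steps. □

We call $\mathfrak h^n$ the *saturation*. Since enlargement preserves inclusions, it is the smallest family $\mathfrak h$ which contains the $A_i$ and satisfies $\mathfrak h^+=\mathfrak h$.

**PROPOSITION 4.3.** *If the saturation on $J$ is $\mathfrak g$, then every subinterval of $J$ carries a regular loop.*

**PROOF.** For $r<t$ let $R(r,t)$ be the closure of the set of points reached at time $t$ from $z(r)=e$. It is the same for integrable inputs as for inputs in $C_c^\infty(r,t)$. We have

$$e\in R(r,t),\qquad R(r,t)R(t,t')\subset R(r,t').$$

Call a continuous $W:J\to\mathfrak g$ *available* if for all $r<t$ the solution of $z^{-1}\dot z=W$, $z(r)=e$, satisfies $z(t)\in R(r,t)$. Uniform limits of available functions are available. So are convex combinations $\sum\theta_j(t)W_j(t)$ with continuous coefficients, by rapid switching between the $W_j$.

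Suppose that $\mathfrak h^k(t)$ is generated by $X_1(t),\dots,X_d(t)$ and that all real multiples of the $X_j$ are available. This is true for $k=0$. Let $t\in[r,r']$. Follow $\rho c_1X_{j_1},\dots,\rho c_lX_{j_l}$ on consecutive intervals of length $1/\rho$ next to $t$, and let $\rho\to\infty$. We obtain

$$\exp(c_1X_{j_1}(t))\cdots\exp(c_lX_{j_l}(t))\in R(r,r') .$$

Such products exhaust the group $\exp\mathfrak h^k(t)$.

Now let $\gamma=\exp Y$, with $Y$ a section of $\mathfrak h^k$. For $r<t<r'$ we have

$$\gamma(r)^{-1}\gamma(r')\in R(r,t)R(t,r')\subset R(r,r').$$

So $\gamma^{-1}\dot\gamma$ is available. Let $X$ be a smooth section of $\mathfrak l$. At any given time, and hence near it, $X$ is approximated to any prescribed accuracy by a convex combination of such functions. By a partition of unity, $X$ is available. A frame of $\mathfrak l$ therefore satisfies our supposition for $k+1$. By induction, $R(r,r')=G$ for all $r<r'$.

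Next we find a regular trajectory on a given interval $[r,t']$. After right translation, the image of the differential of the end point mapping is

$$\mathfrak a=\mathrm{span}\{\mathrm{Ad}_{z(t)}A_i(t)\mid r\le t\le t'\}.$$

Choose an input for which $\dim\mathfrak a$ is maximal. There is a $t_1<t'$ such that the times $t\le t_1$ already span $\mathfrak a$. By maximality, a change of input after $t_1$ does not change $\mathfrak a$. For each $t>t_1$ such changes give a dense set of points $z(t)$. So $\mathfrak a$ contains $\mathrm{Ad}_G\,\mathfrak g_1$, which spans $\mathfrak g$.

Regularity is an open condition in $L^1$. Hence the regular inputs in $C_c^\infty(r,t')$ reach a nonempty open set $O$. As $R(t',r')=G$, some input in $C_c^\infty(t',r')$ reaches a point of $O^{-1}$. Concatenation gives a regular loop on $[r,r']$. □

The next proposition shows that nothing is missed when the procedure stops short of $\mathfrak g$.

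**PROPOSITION 4.4.** *Let $\mathfrak h$ be a family containing the $A_i$, with $\mathfrak h^+=\mathfrak h$. Then every subinterval contains an interval $J'$ with the following property. There is a constant $C$ such that for all $[a,b]\subset J'$ and all solutions of (3.4) with integrable input and $z(a)=e$,*

$$(4.3)\qquad \mathrm{dist}\big(\mathrm{pr}_1z(t),\ \mathfrak h(t)\cap\mathfrak g_1\big)\le C\,\|z(b)\|,\qquad a\le t\le b .$$

**PROOF.** After shrinking the interval, all $\mathfrak h(t)$ have a common graded complement $\mathfrak m$. Let $\pi_t:\mathfrak g\to\mathfrak m$ be the projection along $\mathfrak h(t)$. The closed convex hull of $\Omega(t)$ is invariant under translation by $\mathfrak l(t)=\mathfrak h(t)$. So its projection is a closed convex set without lines, and the recession cone of this set is pointed.

Choose a rational $\lambda\in\mathfrak m^*$ with $\lambda(X)\ge2|X|$ on that cone. Then, for some positive integer $c$,

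$$(4.4)\qquad \lambda(X)\ge|X|-c\qquad\text{for all }X\in\pi_t\Omega(t).$$

Indeed, otherwise an unbounded sequence would give a unit recession vector with $\lambda\le1$. For fixed $(\lambda,c)$ the set of times where (4.4) holds is closed. By Baire's theorem one pair $(\lambda,c)$ serves on a whole subinterval.

Solving successively in $\mathfrak g_1,\mathfrak g_2,\dots$, we can write uniquely

$$z(t)\gamma(t)=\exp\eta(t),\qquad \gamma(t)\in\exp\mathfrak h(t),\quad\eta(t)\in\mathfrak m .$$

This decomposition is smooth in $(t,z)$ and commutes with dilations. In particular $\|\eta\|\le C_1\|z\|$. For almost all $t$,

$$(\exp\eta)^{-1}\tfrac{d}{dt}\exp\eta=\mathrm{Ad}_{\gamma^{-1}}(z^{-1}\dot z)+\gamma^{-1}\dot\gamma\ \in\ \mathfrak h(t)+\Omega(t).$$

The projection of the left-hand side is $\dot\eta+O(|\eta||\dot\eta|)$. So there is a $\rho\in(0,1]$ such that

$$(4.5)\qquad \lambda(\dot\eta)\ge\tfrac12|\dot\eta|-c\qquad\text{whenever }\|\eta\|\le\rho .$$

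Take $J'$ of length at most $\rho^s/(4c)$.

Multiplying the input by $\sigma>0$ replaces $\eta$ by $\delta_\sigma\eta$. If $\eta\not\equiv0$ we may therefore normalize to $\max\|\eta\|=\rho$. Then $\int|\dot\eta|\ge\rho^s$, and integration of (4.5) gives $\lambda(\eta(b))\ge\rho^s/4$. So $\|\eta(b)\|$ is bounded below by a positive constant. Undoing the normalization, we get $\max\|\eta\|\le C_2\|\eta(b)\|$. The left-hand side of (4.3) is at most $\|\eta(t)\|$, which completes the proof. □

## 5. THE MULTIPLIER RULE

We return to the system $\Sigma$, with the rank condition, and to the smooth trajectory-input $\zeta$.

**DEFINITION 5.1.** A *test interval* is a homogeneous interval, with a transformation as in Proposition 3.6, on which the conclusion of Lemma 4.2 holds.

**THEOREM 5.2.** *In each of the cases* (a), (b), (c) *of Proposition 3.5, every subinterval of $I$ contains a test interval. For any test interval $J_0$, with saturation $\mathfrak h$, the following holds.*

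(A) *Let $\mathfrak h=\mathfrak g$, and let $J$ be any uniform interval whose interior meets $J_0$. Then on $J$ stationarity and formal stationarity are equivalent for every $C^1$ cost. Moreover, $\zeta$ has a variation on $J$ whose members are regular for $\varepsilon\neq0$.*

(B) *Let $\mathfrak h\ne\mathfrak g$. Then there is a smooth family of proper subspaces $K(t)\subset E_1$, containing the $g_i(t,0)$, and every subinterval of $J_0$ contains an interval $J'$ such that on each $J=[a,b]\subset J'$:*

(i) *every solution of (2.2) with $x(a)=x(b)=0$ and sufficiently small $\|v\|_{L^1}$ satisfies*

$$(5.1)\qquad \mathrm{dist}(x(t),K(t))\le C\,\|v\|_{L^1}^{1+1/s};$$

(ii) *for some smooth cost $L(t,q)$, $\zeta$ is stationary but not formally stationary;*

(iii) *for some $C^1$ cost, strictly convex in $u$, $\nu$ is a strict local minimizer in $L^1$ with fixed end points, and $\zeta$ is not formally stationary.*

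**PROOF.** The first assertion follows from Propositions 3.5 and 3.6 and Lemma 4.2. In case (A) the coordinates chosen for $J_0$ serve on all of $J$, by Lemma 3.2. The claims then follow from Propositions 4.3 and 3.3.

In case (B) we have $\mathfrak h(t)\cap\mathfrak g_1\ne\mathfrak g_1$, because $\mathfrak g_1$ generates $\mathfrak g$. Let $K(t)$ be the image of this space under the linear mapping which $\Theta_t$ induces on $E_1$. Take $J'$ from Proposition 4.4.

Put $\varepsilon=\|v\|_{L^1}>0$. Let $y^\varepsilon$ and $y^0$ solve (3.2) and (3.1) with input $v/\varepsilon$ and initial value $0$. For inputs of norm one the solutions of (3.1) stay in a fixed compact set. Gronwall's inequality gives $y^\varepsilon-y^0=O(\varepsilon)$, uniformly in $v$ and $t$. Since $y^\varepsilon(b)=0$, we have $\|y^0(b)\|=O(\varepsilon^{1/s})$. By (4.3),

$$\mathrm{dist}(\mathrm{pr}_1y^0(t),K(t))=O(\varepsilon^{1/s}).$$

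As $x=\delta_\varepsilon y^\varepsilon=\varepsilon\,\mathrm{pr}_1y^0+O(\varepsilon^2)$, this proves (i).

The linearization of (2.2) reaches all of $E_1$ on every subinterval. So there is a formal variation in $C_c^\infty(a,b)$ whose state $\xi(t)$ does not always lie in $K(t)$. Let $\alpha(t)$ be the component of $\xi(t)$ orthogonal to $K(t)$. Choose $L(t,q)$ equal to $\alpha(t)\cdot x$ near the graph of $\psi$. By (5.1) the derivative of any variation has its state in $K(t)$, so $\zeta$ is stationary. On the chosen formal variation, $\delta\mathcal J=\int|\alpha|^2>0$. This proves (ii).

Finally add $k|u-\nu(t)|^{1+1/s}$ to $L$. This does not change $\delta\mathcal J$. For large $k$, (5.1) and Hölder's inequality show that $\nu$ is a strict local minimizer. □

**COROLLARY 5.3.** *Assume one of* (a), (b), (c)*, and let $I$ be uniform, which is automatic for analytic data. Then the following are equivalent:*

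1. *the multiplier rule holds on every subinterval;*
2. *on every subinterval, $\zeta$ is formally stationary for each $C^1$ cost for which $\nu$ is a local minimizer in $L^1$ with fixed end points;*
3. *on every subinterval, each formal variation supported in the interior is a finite linear combination of derivatives of variations;*
4. *the saturation is $\mathfrak g$ on every test interval.*

*In particular, for analytic $\Sigma$ this equivalence holds for all analytic trajectory-inputs which start outside the null set $N$.*

**PROOF.** Every subinterval is uniform and contains a test interval. So 4 implies 3, by Propositions 4.3 and 3.3. Statement 3 implies 1, and also 2 because local minimizers are stationary. If 4 fails, then Theorem 5.2(B) contradicts both 1 and 2. □

Theorem 5.2 also shows that the outcome of the test does not depend on the choice of coordinates or feedback. For a single input the outcome can be given at once.

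**COROLLARY 5.4.** *Under the assumptions of Corollary 5.3 let $m=1$. Then the rule holds on every subinterval if and only if $\zeta$ is regular.*

**PROOF.** Regularity means $s=1$. In that case the zero input is a regular loop on every subinterval, and the rule holds.

Let $s>1$ and work on a test interval. Choose $0\ne\lambda\in\mathfrak g_2^*$ and put $\sigma_{ij}=\lambda[A_1^{(i)},A_1^{(j)}]$. On a subinterval the span of the $A_1^{(j)}(t)$ has constant dimension. It is then constant, hence equal to $\mathfrak g_1$. So the $\sigma_{ij}$ do not all vanish.

By skew symmetry and the relation $\dot\sigma_{ij}=\sigma_{i+1,j}+\sigma_{i,j+1}$, there is a $k$ with $\sigma_{ij}\equiv0$ for $i+j\le2k$ and $\sigma_{k,k+1}\ne0$ on a subinterval. There the matrix $(\sigma_{ij})_{i,j\le2k+1}$ is invertible, so $A_1,\dots,A_1^{(k+1)}$ are independent. Consider the family

$$\mathfrak h=\mathrm{span}\{A_1,\dots,A_1^{(k)}\}\oplus\ker\lambda\oplus\mathfrak g_3\oplus\dots\oplus\mathfrak g_s .$$

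By (4.1), $\Omega(t)$ modulo $\mathfrak h(t)$ is the parabola $\{(cA_1^{(k+1)},-\tfrac12c^2\sigma_{k,k+1})\mid c\in\mathbb R\}$. Its convex hull contains no line. So $\mathfrak h^+=\mathfrak h$, and the saturation is proper. □

**REMARK 5.5.** For $f_0=0$ we obtain the variational problem restricted by the distribution which the $f_i$ span. If $\psi|J$ is an embedding, the cost in (B)(ii) can be replaced by a 1-form. Indeed, $\alpha(t)$ defines a covector along $\psi$ which annihilates $\dot\psi$. Choose a function $\varphi$ vanishing on the curve with this differential, and a function $\tau$ with $\tau(\psi(t))=t$. Then $\int\varphi\,d\tau$ has the same first variation as $\int L\,dt$.

A general system $\dot q=f(q,u)$ becomes affine when $\dot u$ is taken as the input. The theorem applies if this affine system satisfies the rank condition, and $N$ is then a set of pairs $(q,u)$. Also, the variations and formal variations constructed above leave the input unchanged near the end points. So it is immaterial whether the end values of the input are kept fixed, as they are in BUS [1982].

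**EXAMPLE 5.6.** Let $p$ run through a basis of homogeneous harmonic polynomials of degrees $1,\dots,k$ on $\mathbb R^m$, with $m\ge2$ and $k\ge3$. Consider the zero trajectory of

$$\dot x=u,\qquad\dot z_p=p(x).$$

Here $z_p$ has weight $\deg p$, and $g_i=\hat g_i=\partial_i-t\sum_p(\partial_ip)\,\partial/\partial z_p$. Extend $z_p$ linearly in $p$, with $z_p=0$ for constant $p$. The fields $\partial_\alpha+\sum_pz_{\partial_\alpha p}\,\partial/\partial z_p$ then satisfy (3.3) with $c=0$.

Modulo $\mathfrak h^0$, the set $\Omega(t)$ consists of the vectors $(p(-x))_p$, $x\in\mathbb R^m$. No nonconstant harmonic polynomial is bounded below, so its convex hull is the whole space. Thus $\mathfrak h^1=\mathfrak g$ and the rule holds on every interval.

In this example every Hessian is either zero or has infinite positive and negative index. Appendix B gives a curve in a Lie group with the same property for which the rule fails.

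**EXAMPLE 5.7.** The set $N$ cannot be omitted. Consider the zero trajectory of

$$\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=x_1^2x_2^2+\theta(x_1,x_2).$$

For $\theta=0$ we may vary $x_1$ and $x_2$ separately, so the rule holds on every interval. For $\theta=\exp(-1/(x_1^2+x_2^2))$ there is only the trivial variation, so it fails on every interval. The two systems have the same Taylor series along the trajectory. Hence no test based on these series can be valid at all states of all smooth systems.

## 6. CONCLUSIONS

Under the rank condition, and for smooth trajectories with no arc in a fixed null set, the procedure (4.2) decides at an open dense set of times whether stationarity implies formal stationarity. At these times a failure always has the same cause: the derivatives of variations are confined to a proper subspace $K(t)$ which the linearized system does not see.

The criterion is local in time. In case (B) the rule may hold again on longer arcs, and we do not determine when. The cost in (B)(iii) is only of class $C^1$. Which of these trajectories minimize a smooth cost without having a multiplier remains open.

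## APPENDIX A: PROOF OF PROPOSITION 3.5

We first solve (3.3) to arbitrary finite order at one time, using Sard's theorem on spaces of jets. Then we pass to exact solutions.

**LEMMA A.1.** *Let $\pi:\mathcal Z\to Q$ be a smooth mapping of manifolds and let $h_1,\dots,h_k$ be smooth functions on $\mathcal Z$. There is a countable union $N'$ of compact null sets with the following property. At every common zero $z$ of the $h_j$ with $\pi(z)\notin N'$, the differential of $\pi$ maps $\bigcap_j\ker dh_j(z)$ onto $T_{\pi(z)}Q$.*

**PROOF.** For each subset of the $h_j$, the points where these functions vanish with independent differentials form a submanifold. Let $N'$ consist of the critical values of $\pi$ on these submanifolds, and apply Sard's theorem. At $z$ use a subset whose differentials form a basis of the span of all $dh_j(z)$. □

To define $N$, take a chart from a fixed countable atlas, a system of weights with maximum $s$, and an integer $r$. Let $\mathcal Z$ be the manifold of pairs $z=(\chi,U)$ of the following kind. The mapping $\chi:\mathbb R^n\to\mathbb R^n$ is polynomial of degree at most $s$, with $\chi(0)$ in the chart and $d\chi(0)$ invertible. The input $U(\tau)$ is polynomial of degree at most $r$. With $\Phi^U_\tau$ the flow of (2.1) for this input, put

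$$\Psi^z_\tau=\Phi_\tau^U\circ\chi,\qquad g_i^z(\tau)=(\Psi^z_\tau)^*f_i,\qquad \pi(z)=\chi(0).$$

As functions $h_j$ take the Taylor coefficients of the $g_i^z$ which belong to terms $\tau^kx^\beta\partial/\partial x_l$ with $k\le r$ and degree less than $-1$. There are finitely many. Let $N$ be the union of the sets $N'$ over all charts, weights and $r$.

**LEMMA A.2.** *Let $J$ be uniform, $t_1\in J$ and $\psi(t_1)\notin N$. For every $\xi\in E_1$ and every $r$ there are smooth functions $c_i(t)$ and fields $S(t)$ of degree $-1$ with*

$$(A.1)\qquad \dot S=\sum_ic_i\hat g_i,\qquad S(t_1)(0)=\xi,\qquad [S,\hat g_i]=O\big((t-t_1)^{r+1}\big).$$

**PROOF.** We may increase $r$ so that the $\hat g_i^{(j)}(t_1)$, $j\le r$, are bracket generating at $0$. Let $\chi$ be the Taylor polynomial of $\Phi_{t_1}$, read from the privileged coordinates to a chart of the atlas. Let $U$ be the Taylor polynomial of $\nu(t_1+\tau)$. Terms of degree at most $-1$ have $|\beta|\le s-1$. So, modulo $\tau^{r+1}$, they are the same for $g_i^z(\tau)$ as for $g_i(t_1+\tau)$. In particular all $h_j$ vanish at $z=(\chi,U)$.

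By Lemma A.1 there is a tangent vector $(\delta\chi,\delta U)$, annihilated by all $dh_j$, with $\delta\chi(0)=d\chi(0)\xi$. Write the corresponding variation of $\Psi^z_\tau$ as $d\Psi^z_\tau\cdot T(\tau)$, where $T(\tau)$ is a vector field near $0$. The equation of variations gives

$$(A.2)\qquad \partial_\tau T=\sum_i\delta U_i\,g_i^z,\qquad T(0)(0)=\xi .$$

The variation of $g_i^z$ is $[T,g_i^z]$. From now on we compute modulo $\tau^{r+1}$. Then neither $g_i^z$ nor $[T,g_i^z]$ has terms of degree less than $-1$.

Let $T_d$ be the part of $T$ of degree $d$. For $d\le-2$ it is independent of $\tau$ by (A.2), and it vanishes at $0$ because $\xi\in E_1$. Suppose one of these parts is nonzero and take the lowest. The part of degree $d-1$ of $[T,g_i^z]$ shows that $T_d$ commutes with all $\hat g_i^{(j)}(t_1)$, $j\le r$, and hence with their brackets.

But a nonzero polynomial field vanishing at $0$ cannot commute with fields whose values at $0$ span $\mathbb R^n$, since one of the brackets has lower order of vanishing. So $T_d=0$ for $d\le-2$.

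The part of degree $-2$ now gives $[T_{-1}(\tau),\hat g_i(t_1+\tau)]=0$. Take $c_i(t)=\delta U_i(t-t_1)$ and solve the first equation of (A.1) with $S(t_1)=T_{-1}(0)$. By (A.2), $S(t_1+\tau)=T_{-1}(\tau)$ modulo $\tau^{r+1}$. □

**PROOF OF PROPOSITION 3.5.** We may start with a uniform interval.

In case (c) let $T$ be the right invariant field with value $\xi\in E_1$ at $x_0$. It commutes with all $g_i(t)$. The degree argument just given shows that $T_{-1}$ solves (3.3) with $c=0$. So every uniform interval is homogeneous.

For the other cases we use a time-dependent form of the algorithm for the largest controlled invariant subspace (WONHAM [1979]). Let $\mathcal E$ be the space of fields of degree $-1$, which has finite dimension. For $c\in\mathbb R^m$ and $S\in\mathcal E$ put

$$B(t)c=\sum_ic_i\hat g_i(t),\qquad C_0(t)S=([S,\hat g_i(t)])_{i},\qquad C_{j+1}=\begin{pmatrix}C_j\\ \Pi_j\dot C_j\end{pmatrix}.$$

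Here $\Pi_j$ is the orthogonal projection on $(\mathrm{im}\,C_jB)^\perp$. At each step we shrink the interval so that the ranks are constant. The kernels decrease, so $\ker C_{k+1}=\ker C_k$ for some $k$. Then $\Pi_k\dot C_k=MC_k$ with a smooth matrix $M$.

Put $D=-(C_kB)^\dagger\dot C_k$, where $\dagger$ denotes the pseudo-inverse. Along the solutions of $\dot S=BDS$ we have

$$\tfrac d{dt}(C_kS)=\Pi_k\dot C_kS=MC_kS .$$

So every element of $\ker C_k(t)$ is the value at $t$ of a solution of (3.3). It remains to find one time at which evaluation at $0$, written $\mathrm{ev}$, maps $\ker C_k(t)$ onto $E_1$. An interval around that time is then homogeneous.

If $\dot S=Bc$, then

$$(A.3)\qquad \Pi_j\dot C_jS=\Pi_j\tfrac d{dt}(C_jS).$$

In case (a) choose $t_1$ in the shrunken interval with $\psi(t_1)\notin N$, and take $S$ from Lemma A.2 with $r\ge k$. By (A.3), $C_jS=O((t-t_1)^{r+1-j})$. So $S(t_1)\in\ker C_k(t_1)$, and its value $\xi\in E_1$ is arbitrary.

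In case (b) the interval $I$ is uniform and $B$, $C_0$ are analytic on it. We carry out the algorithm over the field of meromorphic functions on $I$; all ranks are then constant outside a finite set. Suppose that $\mathrm{ev}$ does not map $\ker C_k$ onto $E_1$ over this field. Then there are meromorphic rows $\alpha\ne0$ and $\beta$ with $\alpha\circ\mathrm{ev}=\beta C_k$.

Choose $t_1$ with $\psi(t_1)\notin N$. By (A.3) the fields of Lemma A.2 satisfy

$$\alpha(t)\,\mathrm{ev}\,S(t)=O((t-t_1)^{r-r_0}),$$

where $r_0$ accounts for the derivatives and poles and does not depend on $r$. Letting $\xi$ run through a basis of $E_1$, we find that $\alpha$ vanishes to every order at $t_1$. This contradicts $\alpha\ne0$. So $\mathrm{ev}$ is onto at all but finitely many times. □

## APPENDIX B: A FAILURE WITHOUT A NONZERO SEMIDEFINITE HESSIAN

On $\mathbb R^5$, with coordinates $x=(x_1,x_2)$, $w$, $y$, $z$, consider

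$$f_0=w\,\partial_y+P\,\partial_z,\qquad f_1=\partial_{x_1}-x_2\partial_w,\qquad f_2=\partial_{x_2}+x_1\partial_w,$$

$$P=w^2+|x|^4+18y|x|^2+36y^2 .$$

These fields generate a nilpotent Lie algebra, as one sees by giving $x,w,y,z$ the weights $1,2,3,7$. Let $Q$ be its simply connected group, which acts on $\mathbb R^5$. On $Q$ take the left invariant system $\dot q=u_0f_0+u_1f_1+u_2f_2$ and the curve $\exp(tf_0)$, $0\le t\le T$.

**PROPOSITION B.1.** *Every Hessian of this curve is either zero or has infinite positive and negative index. Nevertheless the multiplier rule fails if $T<\pi/\sqrt{45}$.*

**PROOF.** Nearby curves can be reparametrized so that $u_0=1$. Let $(x,w,y)$ be the solution on $\mathbb R^5$ starting at the origin. Put $\xi=\int_0^tx$ and $a\wedge x=a_1x_2-a_2x_1$. The solution starting at $(a,c,d)$ is

$$(B.1)\qquad (x+a,\ \ w+a\wedge x+c,\ \ y+a\wedge\xi+ct+d).$$

The coefficient of $c$ shows that the end point in $Q$ determines the duration.

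For a curve with the given end points we have $y(0)=y(T)=0$ and

$$0=\int_0^TP\,dt=\int_0^T\big(\dot y^2-45y^2+(|x|^2+9y)^2\big)\,dt .$$

If $T<\pi/\sqrt{45}$, Wirtinger's inequality gives $y=0$ and $x=0$. So every variation has $u_1=u_2=0$. Formal variations are subject to finitely many linear conditions only, so the rule fails.

Reparametrization does not contribute to the Hessians, and we may again take $u_0=1$. The action immerses $Q$ in a space of polynomial mappings. So every Hessian is a linear combination of the quadratic terms, in $(u_1,u_2)$, of the end points on $\mathbb R^5$ for the various initial points. Note that $x,\xi$ are linear in the input and $w,y$ are quadratic.

Substituting (B.1) in $P$, we find that every Hessian is a combination of $w(T)$, $y(T)$ and

$$\int_0^T\Big(3M_0(x,x)+\beta(t)\big(y+\tfrac14|x|^2\big)+2cw+36\sum_{i,j}M_{ij}\,(e_i\wedge\xi)(x_j+e_j\wedge\xi)\Big)dt .$$

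Here $M$ is a symmetric matrix, $M_0$ is its traceless part and $\beta$ is affine in $t$. For a single initial point, $M=a\otimes a$ and $\beta=18|a|^2+72(ct+d)$.

Since $\dot w=x\wedge\dot x$ and $\dot y=w$, all terms in $w$ and $y$ together equal $\int b(t)\,x\wedge\dot x\,dt$, where $b$ is a polynomial with $\ddot b=\beta$. We test the form on compactly supported functions $\xi$ oscillating with high frequency $\omega$.

- If $b\not\equiv0$, the term $\int b\,x\wedge\dot x$, of order $\omega^3$, dominates. Its sign changes with the sense of rotation of $\xi$.
- If $b\equiv0$, then $\beta=0$. If $M_0\ne0$, the indefinite term $3\int M_0(x,x)$, of order $\omega^2$, dominates.
- If $b\equiv0$ and $M_0=0$, the form is a multiple of $\int(\dot\xi\wedge\xi+|\xi|^2)$. Its first term dominates and takes both signs.

So a form which is not zero takes both signs on functions supported in any subinterval. Disjoint supports give positive and negative subspaces of arbitrary dimension. This remains true under the finitely many linear conditions which define the formal variations. □
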